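\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cp}[1]{\langle #1\rangle}

\begin{document}

\title{Approximating the median value of solutions of the bipartite quadratic assignment problem: a parity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average objective function value of the \emph{bipartite quadratic assignment problem} has a closed formula, but the median is NP-hard to compute. We ask how well the median can be approximated when the costs are nonnegative. In general, approximation within any factor is shown to be \#P-hard, even for 0-1 costs. If the costs have fixed periods $2\le a\le b$ in the two assignment indices, the answer depends on parity. For odd $ab$ there is a polynomial time approximation scheme. For even $ab$ there is none unless P=NP, but the factor $a+\epsilon$ can be achieved in polynomial time. This is sharp, in that the factor $a-\epsilon$ is NP-hard once $b$ is large. With three or more groups of variables the dichotomy persists, and the threshold in the even case is exactly the product of the periods, with the possible exception of three periods equal to 2.
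\medskip

\noindent\emph{Keywords:} Quadratic assignment, median value, approximation algorithms, threshold counting.
\end{abstract}

\section{Introduction}

Given cost arrays $Q=(q_{ijk\ell})$, $c=(c_{ij})$ and $d=(d_{k\ell})$, consider the problem
\begin{align*}
\text{Minimize}\qquad & f(x,y)=\sum_{i,j,k,\ell}q_{ijk\ell}x_{ij}y_{k\ell}+\sum_{i,j}c_{ij}x_{ij}+\sum_{k,\ell}d_{k\ell}y_{k\ell}\\
\text{subject to}\qquad & \sum_j x_{ij}=1\ \text{ for all } i,\qquad \sum_k y_{k\ell}=1\ \text{ for all }\ell,\qquad x_{ij},y_{k\ell}\in\{0,1\}.
\end{align*}
This is the \emph{bipartite quadratic assignment problem} of Punnen and Wang~\cite{PW}. It is called BQAP1 when $x$ and $y$ are both $m\times n$, and BQAP2 when $x$ is $m\times m$ and $y$ is $n\times n$. We say that an instance has \emph{periods} $(a,b)$ if $a$ divides the number of columns of $x$, $b$ divides the number of rows of $y$, and the costs depend on $j$ and $k$ only through $j \bmod a$ and $k\bmod b$. Each row of $x$ then has effectively $a$ choices, and each column of $y$ has $b$. Every instance of BQAP1 has periods $(n,m)$, and periods $(2,2)$ give bipartite boolean quadratic programs.

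\'Custi\'c and Punnen~\cite{CP} found a formula for the average of $f$ over all feasible solutions and proved that computing a median is NP-hard. Parallel results are known for bipartite boolean quadratic programs~\cite{PSK} and for the bilinear assignment problem~\cite{CSPB}. The reduction in~\cite{CP} is from PARTITION. It has $Q=0$ and, after the columns are reordered, periods $(2,1)$. It therefore leaves open whether the median can be approximated. We study this question for nonnegative costs. With signed costs one could shift $f$ by constants and recover the exact median from any multiplicative estimate.

The closest earlier work that we know of concerns threshold counting. Akmal and Williams~\cite{AW}, building on a method of Trevisan~\cite{Tr}, showed that for fixed $r$ one can decide in linear time whether at least half of all assignments satisfy an $r$-CNF formula; see also Tantau~\cite{Ta}. In our terms, they decide whether the smallest median of the number of violated clauses is zero. Sampling, or deterministic approximate counting~\cite{DDS}, finds a value whose \emph{rank} is close to the middle, but that value can be arbitrarily far from the median. We have not found earlier results on multiplicative approximation of the median of a quadratic objective function.

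Our results are as follows. Fix the periods, with $a\le b$ by symmetry. The case $a=1$ has a simple fully polynomial approximation scheme. For $a\ge2$ there is a polynomial time approximation scheme if $ab$ is odd (Theorem~\ref{thm:odd}), and none if $ab$ is even, unless P=NP (Theorem~\ref{thm:hard}). In the even case we achieve the factor $a+\epsilon$ (Theorem~\ref{thm:even}) and show that $a-\epsilon$ is NP-hard for large $b$ (Theorem~\ref{thm:hard}). If $b$ is not fixed, every factor is \#P-hard (Theorem~\ref{thm:general}). The appearance of the smaller period is special to the bipartite problem: with more groups of variables it is replaced by the product of the periods (Theorem~\ref{thm:blocks}). All algorithms are deterministic. Their running time is a fixed polynomial in the input size times a very large constant depending on the periods and on $\epsilon$.

Let $[a]=\{1,\ldots,a\}$. Consider independent variables divided into $r$ \emph{blocks}, those in block $t$ being uniform on $[a_t]$. A \emph{term} $T$ prescribes values for a set of variables, its \emph{scope}, which contains at most one variable from each block. Let $\chi_T$ be its indicator. An \emph{$(a_1,\ldots,a_r)$-function} is a sum $f=\sum_T w_T\chi_T$ with nonnegative rational weights. Its \emph{degree} is the largest size of a scope. The \emph{load} of a variable is the total weight of the terms containing it. Put $D=\max_t a_t$ and $\Pi=a_1\cdots a_r$. Since $\E\chi_T\ge1/\Pi$,
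\begin{equation}\label{eq:weight}
\max f\le\sum_Tw_T\le\Pi\,\E f.
\end{equation}
The objective function of an instance with periods $(a,b)$ is an $(a,b)$-function of the residues chosen in the rows of $x$ and the columns of $y$. Conversely, adding unused variables turns any $(a,b)$-function into such an instance with $m=n$ a multiple of $ab$. Hence results on $(a,b)$-functions apply to both BQAP1 and BQAP2.

A number $t$ is a \emph{median} if $\Pr(f\le t)\ge\frac12$ and $\Pr(f\ge t)\ge\frac12$. Let $\Mm$ be the smallest median, so that $\Mm\le t$ if and only if $\Pr(f\le t)\ge\frac12$. An \emph{$\alpha$-approximation} is a number in $[\Mm,\alpha\Mm]$. Our hardness results hold even if the algorithm may approximate any median of its choice.

\section{Median value of solutions and approximation algorithms}

An \emph{$\alpha$-test} is an algorithm that, given $f$, correctly asserts one of the statements $\Mm>1$ and $\Mm\le\alpha$.

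\begin{lemma}\label{lem:search}
A $(1+\epsilon)\alpha$-approximation can be computed with a number of calls to an $\alpha$-test that is polynomial in the input size, $\log\alpha$ and $1/\epsilon$.
\end{lemma}
\begin{proof}
Scale the weights to integers with sum $W$. Then $\Mm$ is an integer in $[0,W]$. Put $s_i=(1+\epsilon)^i/(2\alpha)$, and test $f/s_i$ for $i=0,1,\ldots$ until the test asserts $\Mm\le\alpha s_i$. This happens at the latest when $s_i\ge W$. If $i=0$, then $\Mm=0$. Otherwise $s_{i-1}<\Mm\le\alpha s_i$, and we return $\alpha s_i$.
\end{proof}

Functions of degree at most one are handled by standard rounding. Such a function $F$ of $\nu$ variables is a constant plus $\nu$ functions of one variable. Round each of these summands down to a multiple of $\epsilon/(\nu+1)$. The result $\tilde F$ satisfies
\begin{equation}\label{eq:round}
F-\epsilon\le\tilde F\le F.
\end{equation}
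For $t\le2$, dynamic programming over the partial sums computes $\Pr(\tilde F\le t)$ exactly, in time polynomial in the input size and $1/\epsilon$. The same is true after conditioning on any term.

If $a=1$, we may regard $f$ as having degree at most one, and comparing $\Pr(\tilde f\le1)$ with $\frac12$ is a $(1+\epsilon)$-test. So this case, which contains the hard instances of~\cite{CP}, has a fully polynomial approximation scheme.

\subsection{Reduction to a bounded number of variables}

Fix $a_1,\ldots,a_r$ and write $\cp{t}=\min\{t,2\}$. We approximate $\cp f$ by a function of a bounded set $J$ of variables. The error probability will be much smaller than the probability of a single assignment to $J$. The greedy step below is a weighted version of the disjoint clause argument of~\cite{Tr,AW}. Letting the error depend on $|J|$ is an idea from the strong regularity lemma~\cite{AFKS}.

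In the next two lemmas, $N\ge1$ is an integer, $\epsilon\in(0,1]$ is rational, and $\delta\colon\{0,1,\ldots\}\to(0,1]\cap\mathbb Q$ is computable. The input consists of at most $N$ $(a_1,\ldots,a_r)$-functions $f_t$ on the same variables. The bound $K$ is computable from $a_1,\ldots,a_r,N,\epsilon,\delta$ and does not depend on the input. Let $f^J$ be the part of $f$ formed by the terms whose scope is nonempty and disjoint from $J$.

\begin{lemma}\label{lem:greedy}
There is a bound $K$ such that one can find, in polynomial time, a set $J$ of at most $K$ variables with
\[
\Pr\bigl(|\cp{f_t^J}-\cp{\E f_t^J}|>\epsilon\bigr)\le\delta(|J|)\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
Start with $J=\emptyset$ and proceed in rounds. In each round put $\eta=\epsilon^2\delta(|J|)/(12r\Pi)$, and let $W_t$ be the total weight of $f_t^J$. For each $t$, scan the terms of $f_t^J$. Give each term the largest weight $w'_T\le w_T$ that keeps the total assigned weight at most $3\Pi$ and all assigned loads at most $\eta$. Call the resulting function $f'_t$ and its total weight $W'_t$.

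Terms with disjoint scopes are independent. The terms meeting a given scope have assigned weight at most $r\eta$. Hence $\operatorname{Var}f'_t\le3\Pi r\eta$, and by Chebyshev's inequality
\begin{equation}\label{eq:cheb}
|f'_t-\E f'_t|\le\epsilon/2
\end{equation}
with probability at least $1-\delta(|J|)$. This gives the required inequality for $t$ in two cases.
\begin{itemize}
\item If $W'_t=3\Pi$, then $\E f'_t\ge3$ by~\eqref{eq:weight}. Since $f_t^J\ge f'_t$, \eqref{eq:cheb} implies $\cp{f_t^J}=\cp{\E f_t^J}=2$.
\item If $W_t-W'_t\le\epsilon/2$, then $f_t^J-f'_t$ takes values in $[0,\epsilon/2]$. So \eqref{eq:cheb} implies $|f_t^J-\E f_t^J|\le\epsilon$.
\end{itemize}
If every $t$ falls under one of these cases, stop.

Otherwise take a $t$ that does not, and add to $J$ the variables whose load in $f'_t$ equals $\eta$. There are at most $3r\Pi/\eta$ of them. Every term of $f_t^J$ that avoids them received its full weight, so the new value of $W_t$ is at most
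\[
W'_t<\min\{3\Pi,\ W_t-\epsilon/2\}.
\]
No $W_t$ ever increases. Thus each $t$ is taken at most $1+6\Pi/\epsilon$ times. In each round the growth of $|J|$ is bounded by a computable function of $|J|$, which gives $K$.
\end{proof}

\begin{lemma}\label{lem:junta}
Let $\delta$ be nonincreasing. There is a bound $K$ such that one can find, in polynomial time, a set $J$ of at most $K$ variables and $[0,2]$-valued functions $g_t$ of these variables such that, for all $t$,
\begin{enumerate}
\item[\textup{(i)}] $\Pr(|\cp{f_t}-g_t|>\epsilon)\le\delta(|J|)$;
\item[\textup{(ii)}] $f_t\le\Pi g_t$ at every point where $g_t<2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on an upper bound $p$ for the degrees, for all $N,\epsilon,\delta$ at once. For $p=0$ take $J=\emptyset$ and $g_t=\cp{f_t}$.

Let $p\ge1$. For each $k\ge0$, let $K_k$ be the bound for degree $p-1$ with parameters $ND^k$, $\epsilon/2$ and $j\mapsto\delta(k+j)/2$. Apply Lemma~\ref{lem:greedy} with parameters $N$, $\epsilon/2$ and $k\mapsto\delta(k+K_k)/2$. Let $I$ be the set obtained, and put $k=|I|$ and $\mu_t=\cp{\E f_t^I}$.

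For an assignment $\sigma$ to $I$, let $f_{t,\sigma}$ be the result of substituting $\sigma$ in $f_t-f_t^I$. These are at most $ND^k$ functions of the variables outside $I$, each of degree at most $p-1$. Induction gives a set $I'$ of at most $K_k$ such variables and functions $g_{t,\sigma}$. Put $J=I\cup I'$, and let $g_t=\cp{\mu_t+g_{t,\sigma}}$ at the points where $I$ takes the values $\sigma$.

The map $s\mapsto\cp s$ is 1-Lipschitz, and $\cp{s+s'}=\cp{\cp s+\cp{s'}}$ for $s,s'\ge0$. So the event in (i) requires $|\cp{f_t^I}-\mu_t|>\epsilon/2$ or $|\cp{f_{t,\sigma}}-g_{t,\sigma}|>\epsilon/2$. Averaging over $\sigma$, its probability is at most
\[
\tfrac12\delta(k+K_k)+\tfrac12\delta(k+|I'|)\le\delta(|J|).
\]
If $g_t<2$, then $\mu_t=\E f_t^I$, $g_{t,\sigma}<2$ and $g_t=\mu_t+g_{t,\sigma}$. By~\eqref{eq:weight} and induction, $f_t=f_t^I+f_{t,\sigma}\le\Pi g_t$.
\end{proof}

\subsection{Odd periods}

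\begin{theorem}\label{thm:odd}
Fix $a_1,\ldots,a_r$ and $\epsilon>0$. The median of an $(a_1,\ldots,a_r)$-function has a polynomial time $(\Pi+\epsilon)$-approximation. If $\Pi$ is odd, it has a polynomial time $(1+\epsilon)$-approximation. In particular, the median for BQAP1 and BQAP2 with fixed odd periods has a polynomial time approximation scheme.
\end{theorem}
\begin{proof}
Let $\epsilon\le1/10$. Apply Lemma~\ref{lem:junta} to $f$, with any admissible $\delta$ satisfying $\delta(k)\le D^{-k}/4$. Let $\Lambda$ be the event $g\le1+\epsilon$. Outside an event of probability at most $\delta(|J|)$,
\begin{equation}\label{eq:sandwich}
f\le1\ \Longrightarrow\ \Lambda\ \Longrightarrow\ f\le1+2\epsilon.
\end{equation}
Let $B\le D^{|J|}$ be the number of assignments to $J$, and compute $\Pr(\Lambda)$ by enumerating them. It is a multiple of $1/B$. Thus it either equals $\frac12$ or differs from $\frac12$ by at least $1/(2B)>\delta(|J|)$.

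If $\Pr(\Lambda)<\frac12$, then \eqref{eq:sandwich} gives $\Mm>1$. If $\Pr(\Lambda)>\frac12$, it gives $\Mm\le1+2\epsilon$. If $\Pr(\Lambda)=\frac12$, then Lemma~\ref{lem:junta}(ii) gives $\Mm\le\Pi(1+\epsilon)$. When $\Pi$ is odd, so is $B$, and the last case cannot occur. The theorem follows from Lemma~\ref{lem:search} after rescaling $\epsilon$.
\end{proof}

So far the blocks have been used only to bound the degree and to obtain~\eqref{eq:weight}. Theorem~\ref{thm:odd} therefore also holds, with $\Pi=D^r$, for arbitrary terms on at most $r$ variables with domain $[D]$. Since an approximation reveals whether $\Mm=0$, this includes the polynomial solvability of MAJORITY-$r$SAT proved in~\cite{AW}.

\subsection{Even periods}

When $\Pr(\Lambda)=\frac12$, the median depends on which is more likely: a large value inside $\Lambda$ or a small value outside $\Lambda$. Both probabilities may be exponentially small. To compare them we need a relative tail bound. It follows from the stopping argument of the L\'evy--Ottaviani inequality.

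\begin{lemma}\label{lem:tail}
Suppose that the loads of $f$ are at most $\eta\le\epsilon$ and have sum at most $L$, where $L\eta/\epsilon^2\le\gamma\le\frac12$. If $\E f\le t$, then
\[
\Pr(f>t+2\epsilon)\le2\gamma\Pr(f>t-\epsilon).
\]
\end{lemma}
\begin{proof}
Let $Z_i$ be the conditional expectation of $f$ given the first $i$ variables. Then $|Z_i-Z_{i-1}|$ is at most the load of variable $i$. Martingale increments are orthogonal, so the conditional variance of $f$ given the first $i$ variables is at most $L\eta$.

Let $A_i$ be the event that $i$ is the first index with $Z_i>t$, and let $A=\bigcup_iA_i$. Since $Z_0\le t$, on $A_i$ we have $t<Z_i\le t+\epsilon$. By Chebyshev's inequality, $|f-Z_i|\le\epsilon$ with probability at least $1-\gamma$ given $A_i$. As $f>t$ implies $A$, we obtain
\[
\Pr(f>t+2\epsilon)\le\gamma\Pr(A)\quad\text{and}\quad\Pr(f>t-\epsilon)\ge(1-\gamma)\Pr(A).\qedhere
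\]
\end{proof}

\begin{theorem}\label{thm:even}
Fix $2\le a\le b$ and $\epsilon>0$. The median for BQAP1 and BQAP2 with periods $(a,b)$ has a polynomial time $(a+\epsilon)$-approximation.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:search}, it suffices to give an $\alpha$-test with $\alpha=a(1+6\epsilon)$ for every rational $0<\epsilon\le1/10$. Here $\Pi=ab$. Put
\[
\gamma=\frac{\epsilon}{16\Pi},\qquad L=4\Pi^2,\qquad \eta=\frac{\gamma\epsilon^2}{L},\qquad k_0=\Bigl\lceil\frac L\eta\Bigr\rceil,\qquad \delta(k)=\frac{\epsilon}{2\Pi}\,b^{-k-k_0}.
\]
Run the procedure of Theorem~\ref{thm:odd} with this $\delta$. Only the case $\Pr(\Lambda)=\frac12$ remains. By Lemma~\ref{lem:junta}(ii), $f\le2\Pi$ on $\Lambda$.

\medskip\noindent\emph{Step 1: the tail inside $\Lambda$.} We claim that
\begin{equation}\label{eq:tail}
\Pr(\Lambda,\ f>1+5\epsilon)\le2\gamma\Pr(\Lambda,\ f>1).
\end{equation}
Substitute in $f$ an assignment to $J$ for which $\Lambda$ holds. By~\eqref{eq:weight}, the resulting function has total weight at most $2\Pi^2$, so its loads have sum at most $L$. At most $k_0$ variables have load above $\eta$. Fix arbitrary values for these as well, which does not increase any load.

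This partitions $\Lambda$ into events $C$, each of probability at least $b^{-|J|-k_0}$. By~\eqref{eq:sandwich},
\[
\Pr(f>1+2\epsilon\mid C)\le\frac{\epsilon}{2\Pi},\qquad\text{and hence}\qquad\E(f\mid C)\le1+3\epsilon.
\]
Apply Lemma~\ref{lem:tail} on each $C$ with $t=1+3\epsilon$, and sum over $C$. This proves~\eqref{eq:tail}.

\medskip\noindent\emph{Step 2: the test.} Put $h=f^J$ and $F=f-h$. Let $U$ be the set of variables of the first block outside $J$, and let $G$ be the average of $f$ over the variables in $U$. Each term contains at most one of them, so $f\le aG$ everywhere. Moreover,
\begin{equation}\label{eq:shift}
\Pr(f\ge G\mid\text{the variables outside }U)\ge1/a.
\end{equation}
This is the cyclic shift argument of~\cite{CP}. If the same residue modulo $a$ is added to all variables in $U$, the $a$ resulting values of $f$ have average $G$, so one of them is at least $G$.

For each assignment to $J$, both $F$ and $G$ have degree at most one. Round them as in~\eqref{eq:round}, separately for each assignment. Let $\Theta$ be the event that $\Lambda$ fails and $\tilde F\le1$, and define
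\[
\beta=\Pr(\Lambda,\ \tilde G>1+5\epsilon),\qquad
\rho=\Pr(\Theta)-\frac{\E(h\one_\Theta)}{1+6\epsilon}.
\]
Both numbers can be computed exactly in polynomial time. Indeed, $\E(h\one_\Theta)$ is the sum of $w_T\Pr(\Theta,\ \chi_T=1)$ over the terms of $h$. The test asserts $\Mm\le\alpha$ if $\rho\ge\beta$, and $\Mm>1$ otherwise.

\medskip\noindent\emph{Step 3: $\rho\ge\beta$ implies $\Mm\le\alpha$.} If $\Lambda$ holds and $\tilde G\le1+5\epsilon$, then $f\le aG\le\alpha$. This event has probability $\frac12-\beta$. If $\Theta$ holds and $h\le1+6\epsilon$, then $f=F+h\le2+7\epsilon\le\alpha$. This event has probability at least $\rho$, by Markov's inequality. The two events are disjoint, so $\Pr(f\le\alpha)\ge\frac12-\beta+\rho\ge\frac12$.

\medskip\noindent\emph{Step 4: $\Mm\le1$ implies $\rho\ge\beta$.} Write $\theta=\Pr(\Theta)$. Since $\Pr(f\le1)\ge\frac12=\Pr(\Lambda)$,
\[
\Pr(\Lambda,\ f>1)\le\Pr(\text{not }\Lambda,\ f\le1)\le\theta.
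\]
Thus \eqref{eq:tail} gives $\Pr(\Lambda,\ f>1+5\epsilon)\le2\gamma\theta$. By~\eqref{eq:shift},
\[
\beta\le\Pr(\Lambda,\ G>1+5\epsilon)\le2a\gamma\theta\le\epsilon\theta/8.
\]
The function $h$ satisfies $h\le f$ and does not involve $J$, whereas $\Lambda$ depends only on $J$. Hence $h\le2\Pi$ everywhere, and
\[
\Pr(h>1+5\epsilon)=2\Pr(\Lambda,\ h>1+5\epsilon)\le4\gamma\theta.
\]
It follows that $\E(h\one_\Theta)\le(1+5\epsilon)\theta+8\Pi\gamma\theta=(1+\frac{11}2\epsilon)\theta$. Therefore
\[
\rho\ge\frac{\epsilon\theta}{2(1+6\epsilon)}\ge\frac{\epsilon\theta}4\ge\beta.\qedhere
\]
\end{proof}

\section{Hardness of approximating the median}

We now show that the parity condition, the factor $a$ and the bound on the periods are all needed.

\subsection{Fixed periods}

A variable with an even number of values can switch on a large cost for exactly half of the solutions. Switching variables are a standard device in threshold counting~\cite{AW}. Here one such variable turns a maximum into a median.

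\begin{lemma}\label{lem:max}
Fix $a,b\ge2$ with $ab$ even. From an $(a,b)$-function $h$ one can construct, in polynomial time, an $(a,b)$-function whose only median is $\max h$.
\end{lemma}
\begin{proof}
Let $h$ have $\nu$ variables and total weight $W$. Add a variable $z_0$ to a block whose domain has even size. Add variables $z_1,\ldots,z_k$ to the other block, where $k=\lceil\nu\log_2D\rceil$. Put
\[
f=h+(W+1)\sum_{i=1}^k\one[z_0\text{ is even},\ z_i\ne1].
\]
The sum is independent of $h$ and vanishes with probability $(1+\theta)/2$, where $0<\theta\le D^{-\nu}$. When it does not vanish, $f>\max h$. Hence $\Pr(f\le\max h)>\frac12$, while
\[
\Pr(f<\max h)\le\tfrac12(1+\theta)(1-D^{-\nu})<\tfrac12.\qedhere
\]
\end{proof}

We use two known results. First, it is NP-hard to approximate the size of a maximum cut within some constant factor greater than one~\cite{ALMSS}. Second, for every $\delta>0$ there are finite sets $\Sigma,\Gamma$ for which the following LABEL COVER problem is NP-hard~\cite{ALMSS,Raz}. We are given a bipartite graph $(V_1,V_2,E)$ and maps $\pi_{ij}\colon\Sigma\to\Gamma$ for the edges $(i,j)\in E\subseteq V_1\times V_2$. Vertices of $V_1$ receive labels in $\Gamma$, and those of $V_2$ receive labels in $\Sigma$. An edge $(i,j)$ is satisfied if $\pi_{ij}$ maps the label of $j$ to that of $i$. The task is to distinguish instances in which all edges can be satisfied from those in which at most $\delta|E|$ can.

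Part (ii) below uses the familiar method of reducing an alphabet by encoding the labels, here with the long code~\cite{BGS}.

\begin{theorem}\label{thm:hard}
Consider BQAP1 or BQAP2 with fixed periods $2\le a\le b$, where $ab$ is even.
\begin{enumerate}
\item[\textup{(i)}] For some absolute constant $\alpha>1$, it is NP-hard to $\alpha$-approximate the median.
\item[\textup{(ii)}] For every $\epsilon\in(0,1)$ there is $b_0(a,\epsilon)$ such that, if $b\ge b_0(a,\epsilon)$, it is NP-hard to $(a-\epsilon)$-approximate the median.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:max}, it suffices to prove both statements for the maximum of an $(a,b)$-function. For this purpose a domain can simulate any smaller one through a surjection.

(i) Given a graph with edge set $E$, take boolean variables $u_i$ for the vertices and $v_{ij}$ for the edges. Put
\[
h=\sum_{ij\in E}\bigl(\one[u_i=v_{ij}]+\one[u_j\ne v_{ij}]\bigr).
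\]
Then $\max h=|E|+\kappa$, where $\kappa\ge|E|/2$ is the size of a maximum cut. So a $(1+\epsilon)$-approximation of $\max h$ gives a $(1+3\epsilon)$-approximation of $\kappa$.

(ii) Choose $\delta>0$ with $(a-\epsilon)(1/a+\sqrt\delta)<1$, and let $b_0=|\Sigma|$. Given an instance of LABEL COVER, take a variable $u_{i,\phi}\in[a]$ for every $i\in V_1$ and every map $\phi\colon\Gamma\to[a]$. Take a variable $v_j\in\Sigma$ for every $j\in V_2$. With uniform averages over edges and maps, put
\[
h=\E_{(i,j)\in E}\ \E_\phi\ \one\bigl[u_{i,\phi}=\phi(\pi_{ij}(v_j))\bigr].
\]
If some labeling satisfies all edges, let $v_j$ be the label of $j$ and let $u_{i,\phi}$ be the value of $\phi$ at the label of $i$. Then $h=1$.

Now suppose that at most $\delta|E|$ edges can be satisfied, and fix any $u,v$. For $s\in\Gamma$ put $p_i(s)=\Pr_\phi(u_{i,\phi}=\phi(s))-1/a$. Let $e_1,\ldots,e_a$ be the standard basis of $\mathbb R^a$, with average $\bar e$. Under the uniform measure on $\phi$, the functions $\phi\mapsto e_{\phi(s)}-\bar e$, $s\in\Gamma$, are pairwise orthogonal and have norm at most one. Their inner products with the unit norm function $\phi\mapsto e_{u_{i,\phi}}$ are the numbers $p_i(s)$. Bessel's inequality gives $\sum_sp_i(s)^2\le1$.

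We can therefore label each $i\in V_1$ at random, choosing $s$ with probability at least $p_i(s)^2$. Label each $j\in V_2$ by $v_j$. Counting the expected fraction of satisfied edges gives
\[
\delta\ge\E_{(i,j)\in E}\ p_i(\pi_{ij}(v_j))^2\ge(h-1/a)^2.
\]
Thus $\max h\le1/a+\sqrt\delta$, and an $(a-\epsilon)$-approximation distinguishes the two cases.
\end{proof}

Unless P=NP, the best factor in the even case thus lies in $(1,a]$ and tends to $a$ as $b$ grows. We do not determine it for an individual pair such as $(2,2)$, nor whether odd periods admit a fully polynomial scheme.

\subsection{Unrestricted instances}

The next proof combines polynomial interpolation with the usual binary search reduction from counting to majority.

\begin{theorem}\label{thm:general}
Approximating the median for BQAP1 or BQAP2 within any factor, even one depending on the input, is \#P-hard under polynomial time Turing reductions. This holds for instances with $m=n$, periods $(2,n)$ and 0-1 costs.
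\end{theorem}
\begin{proof}
If the approximation is zero, then $\Pr(f=0)\ge\frac12$. If it is positive, then $\Pr(f=0)\le\frac12$. We use this information to count the independent sets of a graph $(V,E)$ with $E\ne\emptyset$, which is \#P-hard~\cite{PB}.

Let $n$ be the least power of two such that $n\ge3|E|^2$ and $n\ge4L+|V|$, where $L=|V|+|E|\log_2n$. Then $n$ is polynomially bounded. We construct $(2,n)$-functions with at most $n$ variables in each block. After adding unused variables, these are instances with $m=n$.

Fix $t\in\{0,\ldots,|E|\}$. Take variables $u_i\in[2]$ for $i\in V$ and $v_e\in[n]$ for $e\in E$. For each edge $e$ and each endpoint $i$ of $e$, charge 1 if $u_i=1$ and $v_e\le t$. Conditioning on $S=\{i:u_i=2\}$, we see that nothing is charged with probability
\[
Z_t=2^{-|V|}\sum_{S\subseteq V}(1-t/n)^{|E|-e(S)},
\]
where $e(S)$ is the number of edges inside $S$. This is a polynomial of degree $|E|$ in $1-t/n$. Its leading coefficient is $2^{-|V|}$ times the number of independent sets. By interpolation, it suffices to find every $Z_t$. Note that $Z_t$ is a multiple of $2^{-L}$ and that $1\ge Z_t\ge1-|E|^2/n\ge\frac23$.

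Let $\tau\in[\frac12,\frac34]$ be a multiple of $1/(n2^L)$. Write $n\tau=k+\sum_{i\in I}2^{-i}$, with $k$ an integer and $I\subseteq[L]$. Take new variables $u'_1,\ldots,u'_L\in[2]$ and $v_0\in[n]$, and set the costs of the values of $v_0$ as follows.
\begin{itemize}
\item Let $k$ values be free of charge.
\item For each $i\in I$ reserve one further value. When $v_0$ takes it, charge 1 for every $j\le i$ with $u'_j=1$.
\item Charge 1 for each remaining value.
\end{itemize}
There are enough values, since $k+L\le n$. The new part costs nothing with probability $\tau$. Hence the total cost $f$ satisfies $\Pr(f=0)=\tau Z_t$, and all cost entries are 0 or 1.

One call to the approximation algorithm now certifies either $\tau\ge1/(2Z_t)$ or $\tau\le1/(2Z_t)$. Binary search places $1/(2Z_t)$ in a subinterval of $[\frac12,\frac34]$ of length $1/(n2^L)$. This places $Z_t$ in an interval of length at most $2/(n2^L)<2^{-L}$, which determines it.
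\end{proof}

\subsection{More than two blocks}

Theorem~\ref{thm:even} relies on the fact that $f-f^J$ has degree at most one once $J$ is assigned. This fails for more than two blocks, and the factor $\Pi$ of Theorem~\ref{thm:odd} then turns out to be optimal.

\begin{theorem}\label{thm:blocks}
Fix $r\ge3$ and $a_1,\ldots,a_r\ge2$, other than the triple $(2,2,2)$, such that $\Pi$ is even. For every $1\le\alpha<\Pi$, it is NP-hard to $\alpha$-approximate the median of an $(a_1,\ldots,a_r)$-function.
\end{theorem}
\begin{proof}
Order the blocks so that $a_1$ is even and, if $r=3$, so that $a_3\ge3$. From a formula with three literals per clause we build an integer valued function $\psi$ on blocks $2,\ldots,r$ that has a zero if and only if the formula is satisfiable. Smaller domains are again simulated through surjections.
\begin{itemize}
\item If $r=3$, put the boolean variables in block 2. For each clause put in block 3 a variable that selects one of its literals, and charge 1 if the selected literal is false.
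\item If $r\ge4$, put a copy of every boolean variable in each of blocks 2, 3 and 4. Charge 1 for each disagreement between two copies. Also charge 1 for each violated clause, reading its three literals from the three different blocks.
\end{itemize}
Let $\psi$ have $\nu$ variables, and put $\theta=D^{-\nu}$. Choose $\epsilon>0$ with $\alpha(1+\epsilon)^r<\Pi$.

Add $k$ new variables to each block $t$, and let $X_t$ count how many of them equal 1. By Hoeffding's inequality, $\Pr(X_t>(1+\epsilon)k/a_t)\le e^{-2k\epsilon^2/D^2}$. Choose $k=O(\nu)$ so that this is at most $\theta/(4r)$. With one more variable $z_0$ in block 1, put
\[
f=X_1\cdots X_r+k^r\,\one[z_0\text{ is even}]\,\psi.
\]
This is an $(a_1,\ldots,a_r)$-function of polynomial size.

If the formula is unsatisfiable, then $f\ge k^r$ whenever $z_0$ is even, and also with positive probability when $z_0$ is odd. So every median is at least $k^r$. If the formula is satisfiable, the second summand vanishes with probability at least $(1+\theta)/2$. Then
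\[
\Pr\bigl(f\le(1+\epsilon)^rk^r/\Pi\bigr)\ge\frac{1+\theta}2-\frac\theta4>\frac12,
\]
so every median is less than $k^r/\alpha$. An $\alpha$-approximation therefore decides satisfiability.
\end{proof}

\end{document}
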